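# Exponentially accurate inference for comparisons relative to a preferred direction: Uniform calibration and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two von Mises populations can be compared through the difference of their Busemann scores at a known preferred direction. Banerjee, Biswas and Prusty (2026) proved that the sandwich-studentized estimate of this difference is asymptotically normal for fixed positive concentrations and proportional group sizes. Let $m$ be the smaller group size. We show that the error of their approximation is $O(m^{-1/2})$ uniformly over all mean directions, all concentrations in $[0,\infty)$ and all allocation ratios, and that this order is attained. We then construct a corrected pivot whose error is $O(e^{-cm})$ with the same uniformity. It is a nonrandomized function of the two likelihood fits, is monotone in the hypothesized difference, and agrees with the original statistic to first order. The exponential order is optimal among consistent tests. No strictly monotone exact pivot exists at any sample size.

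## 1 Introduction

### 1.1 A pointwise limit leaves calibration open

In some studies with angular responses, one direction is the desired outcome. Postoperative astigmatism axes are an example. Banerjee, Biswas and Prusty (2026) compare two von Mises populations in this setting by placing each in the hyperbolic plane and scoring it with the Busemann function of the preferred direction. The parameter of interest is the difference $\Delta$ of the two scores. If $\widehat\Delta$ is its likelihood estimate and $\widehat s$ is the sandwich standard error, their main theorem states that

$$T=\frac{\widehat\Delta-\Delta}{\widehat s}\Rightarrow N(0,1).\tag{1}$$

The populations are fixed, their concentrations are positive, and $n_1/(n_1+n_2)$ has a limit in $(0,1)$. No rate is given. The authors note that (1) settles neither exact calibration nor behaviour near the uniform distribution. Their simulations find rejection rates up to 8.6% at nominal 5% with twenty observations per group.

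Uniformity is not automatic in directional problems. The mean direction becomes unidentified as concentration vanishes, and its estimation rate changes as concentration diverges (Paindaveine and Verdebout, 2017, 2020). The score involves both direction and concentration, so both extremes must be controlled.

### 1.2 Calibration criterion

We measure a pivot by its Kolmogorov distance from the standard normal law, maximized over all pairs of von Mises populations. Put $m=\min(n_1,n_2)$. We show that this error has order $m^{-1/2}$ for $T$. The smallest error compatible with a consistent test lies between $e^{-Km}$ and $e^{-cm}$ for large $m$, where $c$ and $K$ are positive constants.

The general methods closest to this problem give polynomial errors at a fixed parameter or on compact parameter sets. Chen and Shao (2007) and Pinelis and Molzon (2016) prove bounds of order $n^{-1/2}$ for nonlinear statistics. The modified signed likelihood root of Barndorff-Nielsen (1986) has error $O(n^{-3/2})$. Successive corrections go back to the series of Welch (1947) for the Behrens–Fisher problem, and bootstrap iteration reaches any fixed polynomial order under regularity conditions (Hall and Martin, 1988). In a different problem, Lou, Bresler and Pananjady (2025) obtain superpolynomial accuracy by randomly transforming a Gaussian observation, at the price of an inflated variance. Our correction needs no randomization, sample splitting or variance inflation.

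The proofs use several established ideas. The density calculation is a saddlepoint argument (Daniels, 1954). The tail recursion is that of Bleistein (1966), which also underlies the formula of Lugannani and Rice (1980). Division followed by integration by parts is standard for analytic symbols (Sjöstrand, 1982). Taking a number of steps proportional to the large parameter, on slowly shrinking complex domains, is the device of Neishtadt (1984). The study of similar tests through analytic continuation is due to Linnik (1968).

Section 2 introduces coordinates in which the model is regular at every concentration. Section 3 states the inferential results, and Section 4 discusses them. The appendices contain the uniform estimates, the proof for $T$, the construction of the corrected pivot and the lower bound.

## 2 Population representation and local coordinates

### 2.1 Sampling model and score

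Rotate the circle so that the preferred direction is zero. For an angle $\Theta$ with mean direction $\mu$ and concentration $\kappa\ge0$, write

$$X=(\cos\Theta,\sin\Theta)^\top,\qquad \eta=\kappa(\cos\mu,\sin\mu)^\top,\qquad \Psi(\eta)=\log I_0(|\eta|).$$

The density of $\Theta$ is $\exp\{\eta\cdot X-\Psi(\eta)\}/(2\pi)$. We observe independent samples of sizes $n_1,n_2$ with arbitrary parameters $\eta_1,\eta_2\in\mathbb R^2$.

Following Banerjee et al. (2026), set $A=I_1/I_0$, $B=A'$, $C=\kappa A$ and $\rho=\operatorname{arsinh}\sqrt C$. The covariance $\Sigma(\eta)=\nabla^2\Psi(\eta)$ has eigenvalue $B$ along $\eta$ and $A/\kappa$ across it. The function $G(\xi)=A(\sqrt\xi)/\sqrt\xi$ is meromorphic on $\mathbb C$ and positive on $[0,\infty)$, with $G(0)=1/2$. Define

$$Y(\eta)=(Y_0,Y_1,Y_2)=\Bigl(\sqrt{1+|\eta|^2G(|\eta|^2)},\ \sqrt{G(|\eta|^2)}\,\eta^\top\Bigr).$$

Their score and contrast are

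$$\beta(\eta)=\log(Y_0-Y_1)=\log\bigl(\sqrt{1+C}-\sqrt C\cos\mu\bigr),\qquad \Delta=\beta(\eta_1)-\beta(\eta_2).\tag{2}$$

The null hypothesis is $H_0:\Delta=0$. The variance factor of a population is $v(\eta)=\nabla\beta^\top\Sigma^{-1}\nabla\beta$. Both $\beta$ and $v$ are real analytic on $\mathbb R^2$, including at the uniform distribution $\eta=0$.

### 2.2 Horocyclic coordinates

We have $G(0)>0$, $C'>0$ for $\kappa>0$, and $C\to\infty$. Hence $Y$ is a real-analytic diffeomorphism onto the hyperboloid $Y_0^2-Y_1^2-Y_2^2=1$, $Y_0>0$. Put $\nu=Y_2/(Y_0-Y_1)$. Then $\nu+ie^{-\beta}$ is the corresponding point of the upper half-plane. Thus $(\beta,\nu)\in\mathbb R^2$ are global coordinates, and the hyperbolic metric is $d\beta^2+e^{2\beta}d\nu^2$.

Fix a centre $\eta^\circ$ with coordinates $(\beta^\circ,\nu^\circ)$. Let $L=\Sigma(\eta^\circ)^{-1/2}$ and define

$$\begin{aligned}
W&=L\{X-\nabla\Psi(\eta^\circ)\},\\
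\psi(u)&=\Psi(\eta^\circ+Lu)-\Psi(\eta^\circ)-\nabla\Psi(\eta^\circ)\cdot Lu,\\
\chi(u)&=\bigl(\beta(\eta^\circ+Lu)-\beta^\circ,\ e^{\beta^\circ}\{\nu(\eta^\circ+Lu)-\nu^\circ\}\bigr).
\end{aligned}\tag{3}$$

Under $\eta^\circ$, the vector $W$ has mean zero, identity covariance and cumulant generating function $\psi$. Write $b$ for the first component of $\chi$, so that $v(\eta^\circ)=|\nabla b(0)|^2$.

### 2.3 Regularity at every concentration

The letters $c$ and $K$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend on neither the populations nor the sample sizes.

Call a function of local coordinates *uniformly analytic* if it is real at real points and extends holomorphically, with modulus at most $K$, to a polydisc of radius $c$ about the origin. By Cauchy's estimates, this property is preserved by sums, products, derivatives, Taylor remainders and compositions that fix the origin. It is preserved by reciprocals and square roots when the value at the origin is at least $c$. A uniformly analytic map fixing the origin has a uniformly analytic local inverse if its derivative there has a bounded inverse. Each operation may reduce the radius, and we use only a fixed number of them.

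**Proposition 1 (Uniform regularity).**

(i) *The functions $\psi$ and $\chi$ are uniformly analytic, and the singular values of $D\chi(0)$ lie in $[c,K]$. In particular, $c\le v\le K$, and each moment of $W$ is bounded uniformly in $\eta^\circ$.*

(ii) *For each $\delta>0$ there are $c,K$, depending only on $\delta$, such that for $n\ge6$ observations from $\eta^\circ$,*

$$P(|\overline W|>\delta)\le Ke^{-cn},\qquad \int_{|z|>\delta}|Ee^{iz\cdot W}|^n\,dz\le Ke^{-cn}.$$

The proof is in Appendix A.

## 3 Inference over all concentrations

### 3.1 Likelihood estimates and the sandwich statistic

The estimate $\widehat\eta_g$ solves $\nabla\Psi(\widehat\eta_g)=\overline X_g$ and exists almost surely when $n_g\ge2$. Let $\widehat\Delta=\beta(\widehat\eta_1)-\beta(\widehat\eta_2)$. Let $\widehat\Sigma_g$ be the sample covariance with divisor $n_g$, and put $\widehat q_g=\Sigma(\widehat\eta_g)^{-1}\nabla\beta(\widehat\eta_g)$. The sandwich and model-based variances are

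$$\widehat s^{\,2}=\sum_{g=1}^2\frac{\widehat q_g^\top\widehat\Sigma_g\widehat q_g}{n_g},\qquad \widehat s_M^{\,2}=\sum_{g=1}^2\frac{v(\widehat\eta_g)}{n_g}.$$

Set $T=0$ whenever the ratio in (1) is undefined. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 1 (Uniform sandwich inference).** *For all $n_1,n_2$,*

$$\sup_{\eta_1,\eta_2\in\mathbb R^2}\ \sup_x|P(T\le x)-\Phi(x)|\le Km^{-1/2}.$$

*The order is attained under $H_0$. If $\eta_1=\eta_2=0$ and $(n_1,n_2)=(m,2m)$, then*

$$P(T\le0)=\tfrac12-(48\pi m)^{-1/2}+o(m^{-1/2}).$$

Appendix B gives the proof. Thus (1) holds along every sequence of populations and sample sizes with $m\to\infty$.

### 3.2 A corrected pivot

Suppose $n_1=m\le n_2$ and put $\omega=n_1/n_2$. In the other case, exchange the groups and replace the resulting function $R(d)$ by $-R(-d)$. Describe a pair of populations by

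$$d=\beta_1-\beta_2,\qquad \lambda=(\nu_1,\beta_2,\nu_2),$$

and write $\eta_g(d,\lambda)$ for its natural parameters. The fitted pair has coordinates $(\widehat\Delta,\widehat\lambda)$.

For $d$ near $\widehat\Delta$, the local constrained fit $\widetilde\eta_g=\eta_g(d,y)$ and its Lagrange multiplier $\tau$ solve

$$\overline X_1=\nabla\Psi(\widetilde\eta_1)+\tau\nabla\beta(\widetilde\eta_1),\qquad
\overline X_2=\nabla\Psi(\widetilde\eta_2)-\omega\tau\nabla\beta(\widetilde\eta_2).\tag{4}$$

With $\mathrm{KL}(\eta',\eta)=\Psi(\eta)-\Psi(\eta')-(\eta-\eta')\cdot\nabla\Psi(\eta')$, define

$$r=\operatorname{sgn}(\tau)\bigl\{2\mathrm{KL}(\widehat\eta_1,\widetilde\eta_1)+2\omega^{-1}\mathrm{KL}(\widehat\eta_2,\widetilde\eta_2)\bigr\}^{1/2}.\tag{5}$$

Then $\sqrt m\,r$ is the signed likelihood root for this fit. Appendix C constructs a bounded function $w(d,t,y)$ by two finite recursions. The corrected pivot is

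$$R(d)=\sqrt m\,t,\qquad\text{where } t+m^{-1}w(d,t,y)=r.\tag{6}$$

We use (6) for $|\widehat\Delta-d|\le\delta_*$, where $\delta_*$ is a small absolute constant. Outside this interval, continue $R$ linearly in $d$ with slope $-\sqrt m$.

**Theorem 2 (Exponentially accurate inference).** *There are absolute constants $c,K,m_0>0$ such that, whenever $m\ge m_0$, the function $R(d)$ is well defined, depends on the data only through $(\widehat\eta_1,\widehat\eta_2)$, and has the following properties.*

(a) *Its distribution satisfies*

$$\sup_{\eta_1,\eta_2\in\mathbb R^2}\ \sup_x\bigl|P\{R(\Delta)\le x\}-\Phi(x)\bigr|\le Ke^{-cm}.\tag{7}$$

(b) *For every pair of fits, $R$ is continuous in $d$, and $R(d)-R(d')\ge c\sqrt m\,(d'-d)$ for all $d<d'$.*

(c) *For every pair of fits and every $d$,*

$$\Bigl|R(d)-\frac{\widehat\Delta-d}{\widehat s_M}\Bigr|\le K\bigl\{m^{-1/2}+m^{1/2}(\widehat\Delta-d)^2\bigr\}.$$

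*Moreover, $R(\Delta)-T=O_P(m^{-1/2})$ along every sequence of populations and sample sizes with $m\to\infty$.*

The proof is in Appendix C.

### 3.3 Test and confidence interval

Let $z=\Phi^{-1}(1-\alpha/2)$. Reject $H_0$ when $|R(0)|>z$, and use $\{d:|R(d)|\le z\}$ as the confidence set. By (7), the null rejection probability and the noncoverage probability are both within $2Ke^{-cm}$ of $\alpha$, for every $\alpha$. Replacing $\alpha$ by $\alpha-2Ke^{-cm}$, when this is positive, gives finite-sample validity.

By (b) and (c), the confidence set is an interval whose endpoints lie within $K(1+z)/\sqrt m$ of $\widehat\Delta$. Substituting this bound in (c) shows that they equal

$$\widehat\Delta\pm z\widehat s_M+O\{(1+z^2)/m\}$$

for every pair of fits. Part (b) makes the test consistent whenever $\sqrt m\,|\Delta|\to\infty$. When $\sqrt m\,\Delta$ is bounded, part (c) and (11) below give $R(0)-\widehat\Delta/\widehat s=O_P(m^{-1/2})$. The correction therefore preserves first-order length and local power.

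### 3.4 The limit of calibration

If $\eta$ has a nonzero first coordinate, the antipodal pair $(-\eta,\eta)$ is an alternative. Its rejection probability is nevertheless tied to those under the null.

**Theorem 3 (Optimality of the exponential order).** *Fix such an $\eta$. There are $K,\gamma>0$, depending only on $\eta$, with the following property. For all $n_1,n_2\ge1$, all $\alpha\in[0,1]$ and every possibly randomized test with power function $\Pi$,*

$$|\Pi(-\eta,\eta)-\alpha|\le e^{Km}\Bigl(\sup_{H_0}|\Pi-\alpha|\Bigr)^{\gamma}.\tag{8}$$

Appendix D gives the proof. A test with power at least $\alpha+\epsilon$ at this one alternative must have $\sup_{H_0}|\Pi-\alpha|\ge\epsilon^{1/\gamma}e^{-Km/\gamma}$. Hence no pivot that yields a consistent test improves on (7), except in its constants.

**Corollary 1 (No exact pivot).** *At no pair of sample sizes is there a real statistic $R'(d)$, possibly randomized and strictly decreasing in $d$, such that $R'(\Delta)$ has the same law under all pairs of populations.*

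*Proof.* Apply (8) to each test $\{R'(0)\le x\}$. At $(-\eta,\eta)$, the variable $R'(0)$ then has the common law, as does $R'(\Delta)$. Since $\Delta\ne0$, one is always strictly larger than the other. Their arctangents have different expectations, a contradiction. ∎

The corollary covers every ratio $(\widetilde\Delta-d)/\widetilde s$ with a finite positive standard error.

### 3.5 Computation and scope

The recursions defining $w$ have $O(m)$ steps. Their ingredients are integration, differentiation, divided differences and the solution of a scalar equation. We have not evaluated $c$, $K$ or $m_0$, and we give no numerical implementation. In particular, no improvement is claimed at the sample sizes 20 and 19 of the astigmatism example.

All three theorems assume independent von Mises observations and a known preferred direction. The corrected pivot uses the model, so it need not share the robustness of the sandwich statistic under misspecification.

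## 4 Discussion

The restrictions on concentration and allocation in (1) can be removed. The score is analytic at the uniform distribution, even though the mean direction is undefined there. At high concentration, the hyperbolic and Fisher metrics remain comparable.

The accuracy of the original statistic is limited to order $m^{-1/2}$, while the problem itself permits exponential accuracy. Exactness fails because the score contains a square root whose analytic continuation reverses the mean direction. The lower bound concerns closeness to the nominal level from both sides, so it does not exclude conservative tests. The best constant in the exponent remains undetermined.

## References

Banerjee, B., Biswas, S. and Prusty, D. (2026). Hyperbolic inference for treatment comparisons relative to a preferred direction: An application to astigmatism axes. arXiv:2602.07740.

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73, 307–322.

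Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

Bleistein, N. (1966). Uniform asymptotic expansions of integrals with stationary point near algebraic singularity. *Comm. Pure Appl. Math.* 19, 353–370.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

DLMF. *NIST Digital Library of Mathematical Functions*, Sections 10.21 and 10.40.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

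Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12, 475–490.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 133–139.

Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: A Le Cam perspective on hypothesis testing near singularities. *Ann. Statist.* 45, 800–832.

Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. *Ann. Statist.* 48, 2982–2998.

Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electron. J. Statist.* 10, 1001–1063.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque* 95.

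Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Welch, B. L. (1947). The generalization of 'Student's' problem when several different population variances are involved. *Biometrika* 34, 28–35.

## Appendix A. Geometry and uniform estimates

### A.1 Analytic extension

As $z\to\infty$ in $|\arg z|\le\pi/4$, the Bessel expansions (DLMF, Section 10.40) give

$$I_0(z)=\frac{e^z}{\sqrt{2\pi z}}\{1+O(z^{-1})\},\qquad A(z)=1-\frac1{2z}+O(z^{-2}).$$

Cauchy's estimate then gives $\kappa^2B\to1/2$.

The map $(\beta,\nu)\mapsto(\beta-\beta^\circ,e^{\beta^\circ}(\nu-\nu^\circ))$ is a hyperbolic isometry. It is therefore induced by a Lorentz transformation $\mathcal L$ that sends $Y(\eta^\circ)$ to $(1,0,0)$. With $\widetilde Y(u)=\mathcal LY(\eta^\circ+Lu)$,

$$\chi=\bigl(\log(\widetilde Y_0-\widetilde Y_1),\ \widetilde Y_2/(\widetilde Y_0-\widetilde Y_1)\bigr).$$

It suffices to show that $\psi$ and $\widetilde Y$ are uniformly analytic. Any two Lorentz transformations sending $Y(\eta^\circ)$ to $(1,0,0)$ differ by an orthogonal map of the last two coordinates. We may thus take $\eta^\circ=(\kappa,0)^\top$ and use the transformation that multiplies $Y_0\pm Y_1$ by $e^{\mp\rho}$ and fixes $Y_2$.

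For bounded $\kappa$, the claim follows from real analyticity and compactness. For large $\kappa$, write $\eta^\circ+Lu=(\kappa(1+p),\sqrt\kappa\,q)^\top$. Here $p=u_1/(\kappa\sqrt B)$ and $q=u_2/\sqrt A$ are comparable with $u_1$ and $u_2$. Put $s=\{(1+p)^2+q^2/\kappa\}^{1/2}$. Uniformly for complex $|p|,|q|\le1/4$, we have $s\to1+p$ and $C(\kappa s)/\kappa\to1+p$ as $\kappa\to\infty$. The following functions are therefore holomorphic there for large $\kappa$, and

$$\begin{aligned}
\psi&=\frac{q^2}{s+1+p}+\kappa(1-A)p-\tfrac12\log s+o(1),\\
e^{-\rho}(Y_0+Y_1)&=e^{-\rho}\Bigl\{\sqrt{1+C(\kappa s)}+\sqrt{C(\kappa s)}\,\frac{1+p}s\Bigr\}\to\sqrt{1+p},\\
Y_2&=\sqrt{C(\kappa s)/\kappa}\;q/s\to q/\sqrt{1+p}.
\end{aligned}$$

All three are bounded. So is $e^\rho(Y_0-Y_1)=(1+Y_2^2)/\{e^{-\rho}(Y_0+Y_1)\}$. This proves uniform analyticity.

The hyperbolic metric is $\rho'^2d\kappa^2+C\,d\mu^2$, and the Fisher metric is $B\,d\kappa^2+C\,d\mu^2$. The squared singular values of $D\chi(0)$ are thus $1$ and $\rho'^2/B$. Since $\rho'=(A+\kappa B)/\{2\sqrt{C(1+C)}\}$, the latter is positive and continuous, with limit $1$ at zero and $1/2$ at infinity. Proposition 1(i) follows.

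### A.2 Tails and the characteristic function

Part (i) gives $\psi(u)\le K|u|^2$ on a fixed real ball. Chernoff's inequality yields the first bound in (ii).

Let $\zeta(z)=Ee^{iz\cdot W}$ and $k=1+\kappa$. Take $\mu=0$ and $\Theta\in[-\pi,\pi]$. The variable $\sqrt k\,\Theta$ has a unimodal density bounded by $e^\kappa/\{2\pi\sqrt kI_0(\kappa)\}\le K$. Its second moment is at most $\pi^2k(1-A)/2\le K$. Since $B\asymp k^{-2}$ and $A/\kappa\asymp k^{-1}$, the phase $z\cdot W$ is a constant plus $F(\sqrt k\,\Theta)$, where

$$F(x)=z_1'k\cos(x/\sqrt k)+z_2'\sqrt k\sin(x/\sqrt k),\qquad |z'|\asymp|z|.$$

The matrix taking $z'$ to $(F'(x),F''(x))$ has determinant one and entries bounded by $1+|x|$. Hence $|F'|+|F''|\ge c|z|/(1+|x|)$.

Let $|z|\ge1$. Divide the part of the support with $|x|\le|z|^{1/5}$ at the zeros of $F''$ and $F'\pm F''$. These are nonzero sinusoids on one period, so there are at most ten pieces. On each piece, either $F'$ is monotone with $|F'|\ge c|z|^{4/5}$, or $|F''|\ge c|z|^{4/5}$.

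Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds $|\int e^{iF}f|$ on an interval by $K\ell^{-1/j}(\sup|f|+\int|f'|)$ if $|F^{(j)}|\ge\ell$ there, where $j=2$, or $j=1$ and $F'$ is monotone. Applying it on each piece, and Chebyshev's inequality outside, gives

$$|\zeta(z)|\le K|z|^{-2/5}.$$

Thus $|\zeta|\le1/2$ outside a fixed ball and $\int|\zeta|^6\le K$. Repeated use of $1-|\zeta(2z)|^2\le4\{1-|\zeta(z)|^2\}$ gives $|\zeta(z)|\le1-c$ for $|z|>\delta$. This proves (ii). ∎

### A.3 Density of the sample moment

Write $\zeta_\eta$ for the characteristic function of $W$ at centre $\eta$. For a small fixed $\delta_0$, define

$$a_n(\eta)=\frac n{2\pi}\int_{|z|\le\delta_0}\zeta_\eta(z)^n\,dz.$$

Let $S(u)=\{\nabla^2\psi(u)\}^{-1/2}$. Two standardizations of a vector differ by an orthogonal matrix, which preserves the domain of integration. Consequently,

$$a_n(\eta^\circ+Lu)=\frac n{2\pi}\int_{|z|\le\delta_0}\exp\bigl[n\{\psi(u+iS(u)z)-\psi(u)-i\nabla\psi(u)\cdot S(u)z\}\bigr]dz.$$

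The expression in braces is $-|z|^2/2+O(|z|^3)$, also for small complex $u$. Choose $\delta_0$ so that the remainder is at most $|z|^2/4$. Then $a_n$ is uniformly analytic and equals $1+O(n^{-1/2})$.

Exponential tilting, Fourier inversion and Proposition 1(ii) show that, for large $n$, the density of $\overline X$ under $\eta$ at the point $\nabla\Psi(\widehat\eta)$ is

$$\frac n{2\pi}\,\frac{a_n(\widehat\eta)}{\sqrt{\det\Sigma(\widehat\eta)}}\,e^{-n\mathrm{KL}(\widehat\eta,\eta)}\{1+O(e^{-cn})\}.\tag{9}$$

The error is uniform in both parameters.

## Appendix B. Proof for the sandwich statistic

### B.1 The uniform bound

We use the following consequence of Chen and Shao (2007, Theorem 2.1). Let $S=\sum_iS_i$, where $S_i$ is a centred function of the $i$th of a set of independent observations and $\sum_iES_i^2=1$. Let $U$ be a statistic, and let $U_i$ not involve the $i$th observation. Then

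$$\sup_x|P(S+U\le x)-\Phi(x)|\le6.1\sum_iE|S_i|^3+E|SU|+\sum_iE|S_i(U-U_i)|.\tag{10}$$

Centre each group at its true parameter and put $Z_{gj}=(W_{gj},W_{gj}W_{gj}^\top-I)$. These vectors are centred and have uniformly bounded moments. The function $F_g=b_g\circ(\nabla\psi_g)^{-1}$ is uniformly analytic. For small $\overline W_g$,

$$\begin{aligned}
\beta(\widehat\eta_g)-\beta(\eta_g)&=F_g(\overline W_g),\\
\widehat q_g^\top\widehat\Sigma_g\widehat q_g&=\nabla F_g(\overline W_g)^\top\bigl(\overline{W_gW_g^\top}-\overline W_g\overline W_g^\top\bigr)\nabla F_g(\overline W_g).
\end{aligned}$$

Let $\sigma^2=\sum_gmv(\eta_g)/n_g\in[c,K]$ and $Z_*^2=|\overline Z_1|^2+|\overline Z_2|^2$. Outside an event of probability $K/m$, the variable $Z_*$ is below a small fixed constant. Taylor's formula then gives

$$\widehat\Delta-\Delta=O(Z_*),\qquad m\widehat s^{\,2}=\sigma^2+O(Z_*),\qquad m\widehat s_M^{\,2}=\sigma^2+O(Z_*).\tag{11}$$

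It also gives $|T-S|\le U$, where

$$S=\frac{\sqrt m}{\sigma}\{\nabla b_1(0)\cdot\overline W_1-\nabla b_2(0)\cdot\overline W_2\},\qquad U=K\sqrt m\,Z_*^2.$$

Define $U_{gj}$ by replacing $Z_{gj}$ with zero. The moment bounds yield

$$\|S_{gj}\|_3\le K\sqrt m/n_g,\qquad \|U\|_2\le K/\sqrt m,\qquad \|U-U_{gj}\|_2\le K\sqrt m\,n_g^{-3/2}.$$

Every term on the right of (10) is therefore $O(m^{-1/2})$. Applying it to $S+U$ and $S-U$ proves the bound in Theorem 1.

### B.2 Attainment of the order

Let $V_1,V_2,\dots$ be bounded, centred, independent and identically distributed vectors with identity covariance, whose characteristic function tends to zero at infinity. Let $F$ be smooth near zero, with $F(0)=0$, unit gradient $e$ and Hessian $F''$ there. The one-term expansion of Bhattacharya and Ghosh (1978, Theorem 2), evaluated at zero, is

$$P\{F(\overline V)\le0\}=\frac12+\frac1{\sqrt{2\pi m}}\Bigl\{\frac{E(e\cdot V_1)^3}6-\frac{\operatorname{tr}F''-e^\top F''e}2\Bigr\}+o(m^{-1/2}),$$

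where $\overline V$ is the mean of $m$ terms.

At $\eta_g=0$, formula (2) gives $F_g(x)=-x_1+x_2^2/2+O(|x|^3)$. Take $V_j=(W_{1j},(W_{2,2j-1}+W_{2,2j})/\sqrt2)$. Then $\sqrt{2/3}\,\widehat\Delta=F(\overline V)$ with

$$F(x)=\sqrt{2/3}\,\bigl(-x_1+x_3/\sqrt2+x_2^2/2-x_4^2/4\bigr)+O(|x|^3).$$

The third moment vanishes by symmetry, $e^\top F''e=0$, and $\operatorname{tr}F''=1/\sqrt6$. For $m\ge3$ the sample covariances are almost surely nonsingular, so $T$ has the sign of $\widehat\Delta$. This proves the stated expansion. ∎

## Appendix C. Construction and accuracy of the corrected pivot

Throughout, $n_1=m\le n_2$ and $m$ exceeds an absolute constant. We first express the error in the distribution function of $r$ as an integral over the constrained fit $y$. We then choose $w$ so that the corrected integrand is a divergence, up to an exponentially small remainder.

### C.1 Likelihood coordinates

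A *chart* is obtained by centring both populations as in (3). It translates $d$ and changes $\lambda$ by a translation and a positive diagonal scaling. We apply the same change to $y$. All estimates are made in a chart with an arbitrary centre. The variable $d$ is always among the complex variables, but is usually omitted from the notation.

In a chart, let $\widetilde u_g$ be the local parameter of $\widetilde\eta_g$. Equation (4) becomes

$$\overline W_1=\nabla\psi_1(\widetilde u_1)+\tau\nabla b_1(\widetilde u_1),\qquad \overline W_2=\nabla\psi_2(\widetilde u_2)-\omega\tau\nabla b_2(\widetilde u_2).$$

By Proposition 1, the map $(d,\tau,y)\mapsto(d,\widehat\Delta-d,\widehat\lambda)$ is uniformly analytic. At $\tau=0$ it equals $(d,0,y)$, and

$$\partial_\tau\widehat\Delta=\sigma^2(d,y):=v(\widetilde\eta_1)+\omega v(\widetilde\eta_2)\ge c.$$

It therefore has a uniformly analytic inverse. This inverse specifies the local solution of (4).

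By Taylor's formula, each divergence in (5) is a quadratic form in $\overline W_g-\nabla\psi_g(\widetilde u_g)$ with uniformly analytic coefficients. For $g=2$, the resulting factor $\omega^2$ absorbs $\omega^{-1}$. Thus $r/\tau$ is uniformly analytic and equals $\sigma$ at $\tau=0$. We may use $(d,r,y)$ as coordinates, and

$$r/(\widehat\Delta-d)\ \text{ is uniformly analytic and equals }1/\sigma\text{ when }\widehat\Delta=d.\tag{12}$$

Now let the populations be $\eta_g=\eta_g(d,\lambda)$. Equation (4) gives

$$\mathrm{KL}(\widehat\eta_1,\eta_1)+\omega^{-1}\mathrm{KL}(\widehat\eta_2,\eta_2)=\tfrac12r^2+H(r,y,\lambda),\qquad H=H_1+\omega^{-1}H_2,$$

where

$$\begin{aligned}
H_1&=\mathrm{KL}(\widetilde\eta_1,\eta_1)-\tau\{(\eta_1-\widetilde\eta_1)\cdot\nabla\beta(\widetilde\eta_1)-(\eta_2-\widetilde\eta_2)\cdot\nabla\beta(\widetilde\eta_2)\},\\
H_2&=\mathrm{KL}(\widetilde\eta_2,\eta_2).
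\end{aligned}$$

Both functions are uniformly analytic and vanish to second order on $\lambda=y$. For the expression in braces, this holds because the two pairs have the same contrast $d$. The function $H_2$ involves only the last two coordinates of $y$ and $\lambda$.

Put $M=\operatorname{diag}(1,\omega,\omega)$. Taylor's formula gives $H=\frac12(y-\lambda)^\top Q(y-\lambda)$, with $M^{1/2}QM^{1/2}$ uniformly analytic. At the origin, $Q$ is the information of group 1 in $(\lambda_1,\lambda_2)$ plus $\omega^{-1}$ times that of group 2 in $(\lambda_2,\lambda_3)$. Proposition 1 gives

$$cI\le M^{1/2}Q(0)M^{1/2}\le KI.\tag{13}$$

### C.2 Joint and marginal densities

Define $\mathcal E(r,y,\lambda)=m^{3/2}\omega^{-1}e^{-mH}$. By (9), the density of $(r,y)$ near the origin, computed at the true $d$, is

$$\sqrt m\,\phi(\sqrt m\,r)\,\mathcal E(r,y,\lambda)\,a(r,y)\,\{1+O(e^{-cm})\},\tag{14}$$

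where

$$a=(2\pi)^{-3/2}\Bigl|\det\frac{\partial(\overline X_1,\overline X_2)}{\partial(r,y)}\Bigr|\prod_{g=1}^2\frac{a_{n_g}(\widehat\eta_g)}{\sqrt{\det\Sigma(\widehat\eta_g)}}.$$

This expression is unchanged when the sample moments and their covariances are standardized. Hence $a$ is uniformly analytic and $a(0)\ge c$.

Let $\Lambda=\operatorname{diag}(e^{-d-\lambda_2},1,e^{-\lambda_2})$. For a small fixed $\delta_1$, put

$$f(r,\lambda)=\det\Lambda\int_{[-\delta_1,\delta_1]^3}\mathcal E(r,\lambda+\Lambda z,\lambda)\,a(r,\lambda+\Lambda z)\,dz.\tag{15}$$

At real arguments, this is the integral of $\mathcal Ea$ over a box about $\lambda$ that is the same in every chart. At small complex arguments, $\Lambda$ is close to $I$, and (13) gives $\operatorname{Re}H\ge c|M^{-1/2}z|^2$. Since $\det M^{1/2}=\omega$, the integral is bounded, so $f$ is uniformly analytic. The upper bound in (13) gives $f(0)\ge c$.

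### C.3 An iteration bound

For $s\in[\delta/2,\delta]$, let $\mathcal P_s$ be a polydisc in which some designated variables have radius $s$ and the others have fixed radii. Write $\|\cdot\|_s$ for the supremum norm, maximized over components.

**Lemma 1.** *Suppose that, for each such $s$, a map $\mathcal S$ takes holomorphic functions $e$ with $\|e\|_s\le1$ to holomorphic vector functions on $\mathcal P_s$. Suppose it commutes with restriction and satisfies*

$$\|\mathcal S0\|_s\le K_0,\qquad \|\mathcal Se-\mathcal Se'\|_s\le K_0\|e-e'\|_s.$$

*Let $\partial V$ be a sum of at most three first derivatives of components of $V$ in the designated variables, with constant coefficients in $[0,1]$. Set*

$$e_0=0,\qquad e_{j+1}=m^{-1}\partial\mathcal Se_j,\qquad \ell=\lfloor\delta m/(12K_0)\rfloor-1,$$

*and assume $\ell\ge0$. Then $\|e_\ell\|_{\delta/2}\le1$, $\|\mathcal Se_\ell\|_{\delta/2}\le2K_0$ and $\|e_{\ell+1}-e_\ell\|_{\delta/2}\le2^{-\ell-1}$.*

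*Proof.* Put $s_j=\delta-6K_0j/m$, so that $s_{\ell+1}\ge\delta/2$. Cauchy's estimate gives $\|m^{-1}\partial V\|_{s_{j+1}}\le\|V\|_{s_j}/(2K_0)$. By induction, $\|e_{j+1}-e_j\|_{s_{j+1}}\le2^{-j-1}$. These bounds sum to less than one, so every iterate remains in the domain of $\mathcal S$. ∎

### C.4 The tail recursion

Apply Lemma 1 on a polydisc where $f$ is bounded, with all variables designated, $\partial=\partial_r$, and

$$\mathcal Se=\frac{(f-e)(0,\lambda)-(f-e)(r,\lambda)}r.$$

The maximum principle in $r$ bounds this quotient by $4\|f-e\|_s/\delta$. The same argument gives the Lipschitz bound. Set $h=\mathcal Se_\ell$ and $h_0(\lambda)=(f-e_\ell)(0,\lambda)$. Both are uniformly analytic, and

$$f=h_0-rh+m^{-1}\partial_rh+O(e^{-cm})\tag{16}$$

on a fixed polydisc. The function $F_0(t,y,\lambda)=a(t,y)h(t,\lambda)/f(t,\lambda)$ is also uniformly analytic.

### C.5 The boundary recursion

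Moving the boundary from $r=t$ to $r=t+w/m$ will contribute the amplitude

$$\mathcal A(w)=\int_0^w\exp\Bigl[-tz-\frac{z^2}{2m}-m\{H(t+z/m,y,\lambda)-H(t,y,\lambda)\}\Bigr]a(t+z/m,y)\,dz.\tag{17}$$

Only $H_1$ depends on $r$. The integrand is therefore bounded for bounded $z$, uniformly in $m$ and $\omega$.

*Division.* For a function $F$ of $\lambda$, with its other arguments held fixed, define

$$\mathcal D_jF=\frac{F(y_1,\dots,y_{j-1},\lambda_j,\dots,\lambda_3)-F(y_1,\dots,y_j,\lambda_{j+1},\dots,\lambda_3)}{y_j-\lambda_j}.$$

The singularities are removable, and $(y-\lambda)\cdot\mathcal DF=F-F|_{\lambda=y}$. Let $\Gamma=M\nabla_yH$, evaluated at $r=t$. It is uniformly analytic because $M$ cancels the factor $\omega^{-1}$, and it vanishes on $\lambda=y$. Hence

$$\Gamma=\mathcal B\,(y-\lambda),\qquad \mathcal B_{ij}=\mathcal D_j\Gamma_i.$$

The matrix $\mathcal B$ is uniformly analytic. At the origin it equals $MQ(0)$, whose determinant is at least $c$ by (13). Thus $\mathcal B^{-1}$ is uniformly analytic.

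*One step.* Give $(d,t,y)$ radius $s\in[\delta/2,\delta]$, and give $\lambda$ radius $2\delta$, with $\delta$ chosen below. For $\|e\|_s\le1$, define $w=w_e(d,t,y)$ by

$$\{\mathcal A(w)+F_0+e\}\big|_{\lambda=y}=0.\tag{18}$$

To solve (18), choose an absolute constant $w_*\ge4(1+\sup|F_0|)/a(0)$. On $\lambda=y$, the terms in $H$ vanish from (17). For small $\delta$ and large $m$, its integrand is then within $a(0)/2$ of $a(0)$ for $|z|\le w_*$. Thus

$$w\mapsto w-\{\mathcal A(w)+F_0+e\}|_{\lambda=y}/a(0)$$

is a contraction of $|w|\le w_*$ with factor $1/2$. Its fixed point is holomorphic, does not involve $\lambda$, and satisfies $\|w_e-w_{e'}\|_s\le2\|e-e'\|_s/a(0)$. Define

$$\mathcal Se=\mathcal B^{-\top}\mathcal D\{\mathcal A(w_e)+F_0+e\}.$$

By (18), $\Gamma\cdot\mathcal Se=\mathcal A(w_e)+F_0+e$. The maximum principle in $\lambda_j$ gives $\|\mathcal D_jF\|_s\le2\|F\|_s/\delta$, with no reduction of the domain. Hence $\mathcal S$ satisfies the hypotheses of Lemma 1 with an absolute $K_0$.

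*Iteration.* Apply the lemma with $\partial V=\operatorname{div}_y(MV)$. Put $w=w_{e_\ell}$ and $V=\mathcal Se_\ell$. Every step preserves reality at real points, so these functions are uniformly analytic. On a fixed polydisc,

$$\mathcal A(w)+F_0=\Gamma\cdot V-m^{-1}\operatorname{div}_y(MV)+O(e^{-cm}).\tag{19}$$

*Independence of the chart.* Use the same constants and numbers of steps in every chart. At real points common to two charts, $r$, $H$ and $f$ agree, and hence so does $h$. The amplitude $a$ changes by a positive constant. This multiplies $\mathcal A$, $F_0$ and each $e_j$ by that constant and leaves (18) unchanged.

Apart from this factor, a substitution $y=y^\circ+Sy'$, $\lambda=y^\circ+S\lambda'$ with $S$ positive and diagonal changes $\Gamma$, $\mathcal DF$, $\mathcal B$ and $V$ into $S\Gamma$, $S\mathcal DF$, $S\mathcal BS$ and $S^{-1}V$. It preserves $\operatorname{div}(MV)$. The real solution of (18) is unique, because the integrand in (17) is positive. By induction on the steps, the functions $w$ from different charts agree at common real points. They define the single function used in (6).

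### C.6 Proof of Theorem 2

First centre the chart at the fitted pair. For $|\widehat\Delta-d|$ below a fixed constant, Appendix C.1 defines $r$ and $y$. Since $w$ and $\partial_tw$ are bounded, (6) has a unique small solution $t$. The function $m(t-r)=-w$ is uniformly analytic in $d$. With $\widehat\sigma=\sqrt m\,\widehat s_M\in[c,K]$, equation (12) and Cauchy's estimate give

$$t=\frac{\widehat\Delta-d}{\widehat\sigma}+O\{(\widehat\Delta-d)^2+m^{-1}\},\qquad
\frac{\partial t}{\partial d}=-\frac1{\widehat\sigma}+O(|\widehat\Delta-d|+m^{-1}).$$

For small $\delta_*$, this proves (b), and it proves the inequality in (c) for $|\widehat\Delta-d|\le\delta_*$. Outside that interval, both terms on its left are $O(\sqrt m\,|\widehat\Delta-d|)$, so it remains true. The last assertion of (c) follows from (11) and $Z_*=O_P(m^{-1/2})$.

For (a), centre the chart at the true pair, so that $d=0$ and $\lambda=0$ in local coordinates. For a small fixed $\epsilon<\delta_1$, let $\mathcal Y=[-\epsilon,\epsilon]^3$. The image of $\{|r|\le\epsilon,\ y\in\mathcal Y\}$ contains a fixed ball in the standardized sample moments. By Proposition 1(ii), it has probability $1-O(e^{-cm})$.

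On this event, the charts at the true and fitted pairs differ by a translation $O(\epsilon)$ and a scaling $1+O(\epsilon)$. For small $\epsilon$, we have $|\widehat\Delta-\Delta|\le\delta_*$, and local uniqueness shows that both charts give the same solutions of (4) and (6). The function $t+w(t,y)/m$ increases in $t$. Thus, on this event and for $|t|\le\epsilon/2$,

$$R(\Delta)\le\sqrt m\,t\quad\Longleftrightarrow\quad r\le t+w(t,y)/m.\tag{20}$$

We integrate (14) over this region. By (13),

$$0<\mathcal E(r,y,0)\le m^{3/2}\omega^{-1}e^{-cm|M^{-1/2}y|^2}.\tag{21}$$

Hence $\int_{\mathcal Y}\mathcal E\,dy\le K$ and $\int_{\mathcal Y}\mathcal Ea\,dy=f(r,0)+O(e^{-cm})$. Also,

$$\partial_r\{m^{-1/2}\phi(\sqrt m\,r)h\}=\sqrt m\,\phi(\sqrt m\,r)(-rh+m^{-1}\partial_rh).$$

By (16), for $|t|\le\epsilon$ the probability of $\{-\epsilon\le r\le t,\ y\in\mathcal Y\}$ is therefore

$$h_0(0)\Phi(\sqrt m\,t)+m^{-1/2}\phi(\sqrt m\,t)h(t,0)+O(e^{-cm}).$$

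Taking $t=\epsilon$ shows that $h_0(0)=1+O(e^{-cm})$. The definition of $F_0$ gives $h(t,0)=\int_{\mathcal Y}\mathcal EF_0\,dy+O(e^{-cm})$.

In the remaining signed strip of (20), substitute $r=t+z/m$ and use (17). For $|t|\le\epsilon/2$, we obtain

$$P\{R(\Delta)\le\sqrt m\,t\}=\Phi(\sqrt m\,t)+\frac{\phi(\sqrt m\,t)}{\sqrt m}\int_{\mathcal Y}\mathcal E(t,y,0)\{\mathcal A(w)+F_0\}\,dy+O(e^{-cm}).$$

By (19), the integral equals

$$-m^{-1}\int_{\mathcal Y}\operatorname{div}_y(\mathcal EMV)\,dy+O(e^{-cm}).$$

Apply the divergence theorem. By (21), each face $y_j=\pm\epsilon$ contributes at most

$$Km^{1/2}\omega^{-1}M_{jj}\,e^{-cm\epsilon^2}\prod_{i\ne j}(M_{ii}/m)^{1/2}=K(M_{jj}/m)^{1/2}e^{-cm\epsilon^2}.$$

This is exponentially small uniformly in $\omega$. We have proved (7) for $|x|\le\epsilon\sqrt m/2$. Monotonicity of distribution functions and the normal tail bound extend it to all $x$. ∎

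## Appendix D. Continuation of the power function

We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let a bounded simply connected plane domain contain a nondegenerate closed segment $E_0$ and a compact set $E_1$. There is $\gamma\in(0,1)$ such that every holomorphic function with $|F|\le1$ on the domain satisfies

$$\sup_{E_1}|F|\le\Bigl(\sup_{E_0}|F|\Bigr)^\gamma.\tag{22}$$

### D.1 Growth in the smaller sample

Assume $n_1=m$. The other case follows by exchanging the groups and replacing $\eta$ with $-\eta$. Fix $\eta_2=\eta$, and let $\bar\varphi$ be the test averaged over the second sample and any randomization. Then

$$F(\eta'):=\Pi(\eta',\eta)-\alpha=\frac1{I_0(\sqrt{\eta'\cdot\eta'})^m}\int_{[0,2\pi)^m}(\bar\varphi-\alpha)\exp\Bigl(\eta'\cdot\sum_jX_j\Bigr)\frac{d\theta}{(2\pi)^m}.$$

With the dot product extended bilinearly, $F$ is holomorphic on $\mathbb C^2$ away from the zeros of the denominator. Since $|\bar\varphi-\alpha|\le1$, we have $|F|\le e^{Km}$ on any compact set avoiding those zeros. The constant depends only on that set.

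Let $\mathcal H=\{\eta'\in\mathbb R^2:\beta(\eta')=\beta(\eta)\}$ and $\varepsilon=\sup_{H_0}|\Pi-\alpha|$. Then $|F|\le\varepsilon$ on $\mathcal H$. The curve $\mathcal H$ is symmetric about the first axis and is parametrized real-analytically by $\nu\in\mathbb R$.

### D.2 A loop from the null to the alternative

Choose a point of $\mathcal H$ with positive second coordinate, and let $\xi_0$ be its squared norm. By (2), for real $\xi$ near $\xi_0$ the functions

$$p(\xi)=\frac{\sqrt{1+\xi G(\xi)}-e^{\beta(\eta)}}{\sqrt{G(\xi)}},\qquad q(\xi)=\sqrt{\xi-p(\xi)^2}$$

parametrize an arc of $\mathcal H$.

We have $G(-z^2)=J_1(z)/\{zJ_0(z)\}$. The first positive zero $j$ of $J_1$ is simple and is not a zero of $J_0$ (DLMF, Section 10.21). Thus $G$ has a simple zero at $\xi_*=-j^2$, where $1+\xi G(\xi)=1$.

Follow a path from $\xi_0$ to a point near $\xi_*$, circle $\xi_*$ once, and return along the same path. Avoid the zeros of $I_0(\sqrt\xi)$, $G$ and $1+\xi G$. Continuation along this loop reverses $\sqrt G$ and preserves $\sqrt{1+\xi G}$, so it takes $p$ to $-p$. The continuation of $\xi-p^2$ has only isolated zeros, since this function is nonzero at $\xi_0$. A small perturbation of the loop avoids them. Then $q$ also continues, and it returns as $q$ or $-q$. In either case, the final pair parametrizes an arc of $-\mathcal H$ for real $\xi$ near $\xi_0$.

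Cover the loop by a finite chain of overlapping discs on whose closures the successive branches of $(p,q)$ are holomorphic and $I_0(\sqrt\xi)\ne0$. Since $p^2+q^2=\xi$, the function $e^{-Km}F(p,q)$ is bounded by one on every disc for a suitable $K$. Repeated use of (22) gives $|F|\le e^{Km}\varepsilon^{\gamma_1}$ on an arc of $-\mathcal H$, for some $\gamma_1>0$.

Finally, take a compact interval of $\nu$ whose image in $-\mathcal H$ contains both this arc and $-\eta$. The parametrization extends holomorphically to a thin complex neighbourhood of the interval, on whose closure the denominator of $F$ does not vanish. One more application of (22) gives $|F(-\eta)|\le e^{Km}\varepsilon^\gamma$. All paths and domains depend only on $\eta$. This proves Theorem 3. ∎
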